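# The Limits of Semiparametric Identification in Dynamic Binary Choice Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the identification results of Buchholz, Shum and Xu can be extended. The setting is stationary dynamic binary choice with a known discount factor $\beta$, a compact convex state space, continuous primitives and an unknown shock distribution. Suppose that one action pays zero and the other pays a nonzero linear index of the state. If $\beta\le 1/3$, the coefficients are identified up to scale, with no contraction or rank condition on the transitions. For every $\beta>1/3$, identification fails in an example with two regressors. For $\beta<1/2$, the number of unidentified directions is bounded independently of the number of regressors. For every $\beta>1/2$ and any number of regressors, all positive coefficient vectors can be observationally equivalent. When the payoffs of both actions are arbitrary but known, the identified set for the quantile function of the shocks, on the observed range, can have dimension $N\geq1$ if and only if $\beta>N/(N+1)$. All the examples can be taken to have linear payoffs, logistic shocks and smooth positive transition densities.

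**Keywords:** Dynamic discrete choice, Semiparametric identification, Quantile function, Fredholm equation, Lower bounds

**JEL:** C14, C25, C61

## 1. Introduction

In a static binary choice model with independent errors, regressors with full-dimensional convex support identify the index coefficients up to scale. Given the coefficients, the error distribution is identified on the range of the index.

Buchholz, Shum and Xu (2016, 2021; hereafter BSX) obtain dynamic versions of both conclusions, without exclusion restrictions. They show that the quantile function $Q$ of the shocks solves a Fredholm equation, and they impose two high-level conditions. Their Assumption E makes the Fredholm operator a contraction. Their Assumption F requires continuous variation and full rank of a generated regressor $m(X)$, which is built from the solution. (Labels and statements refer to the 2016 preprint.) This leaves open whether the conditions only serve the proof, or whether dynamics can destroy identification that holds in the static model.

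We show that dynamics can destroy it, and we find the discount factors at which this starts. Let action 0 pay zero and action 1 pay $x^\intercal\theta$, with $\theta\ne0$. Let $x$ range over a compact convex set with nonempty interior in $\mathbb R^k$, $k\ge2$. The worst case over such sets, shock distributions and weakly continuous transition laws is as follows.

| Discount factor | Identification of $\theta$ up to scale |
|---|---|
| $\beta\le 1/3$ | It always holds. |
| $1/3<\beta<1/2$ | It can fail, but in fewer than $\log_2\frac{1-\beta}{1-2\beta}$ directions, whatever $k$ is. |
| $\beta>1/2$ | For every $k$, all $\theta\in(0,\infty)^k$ can be observationally equivalent. |

Knowing the payoffs does not remove the problem. Over all continuous payoffs and transitions, the largest dimension of the identified set for $Q$, on the observed range of choice probabilities, is exactly $\lceil\beta/(1-\beta)\rceil-1$. This equals 8 at $\beta=0.9$ and 18 at $\beta=0.95$.

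The theorems are stated in terms of an observable index $\kappa$. It equals $\beta/(1-\beta)$ times the largest total variation distance between the transition laws of the two actions. In that form the bounds apply at every discount factor.

In the examples, the observed choice probability is exactly a linear-index logit, so it gives no warning of the failure. The transition laws are specially constructed, and we do not claim that failure is typical. Assuming identification does not, however, restore uniformly consistent estimation. The minimax risk stays bounded away from zero over point-identified models arbitrarily close to our main example.

### 1.1. Literature

The framework is that of Rust (1987) and Hotz and Miller (1993). The static benchmark is treated by Manski (1988) and Ichimura (1993). Magnac and Thesmar (2002) show that dynamic models are underidentified when payoffs are unrestricted. Our payoffs are linear or known, so that source of underidentification is absent.

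Norets and Tang (2014) characterize identified sets with unknown shocks and finitely many states; see also Norets and Shimizu (2024). With finitely many states, point identification generally fails even in the static model. Aguirregabiria (2010), Blevins (2014) and Chen (2017) obtain identification from continuous states together with exclusion or payoff restrictions. Srisuma and Linton (2012) use integral equations of the second kind when the shock distribution is known.

The closest work is BSX. We take from it the fact that the model is linear in payoffs and quantiles once choice probabilities are fixed, which also underlies Norets and Tang's analysis. To our knowledge, the thresholds, the exact dimension bound and the matching examples are new.

Two tools come from approximation theory. The midpoint argument in Theorem 1 is standard for widths of Lipschitz classes (Pinkus, 1985). Theorem 3 uses the zigzag theorem of Voigt (1979) and Chalendar et al. (2009), which we transfer to continuous functions as in Lang and Musil (2017).

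## 2. Single Agent Dynamic Binary Choice Model

In each period an agent observes a state $x$ and shocks $(\epsilon_0,\epsilon_1)$. She chooses $y\in\{0,1\}$ and receives $u_y(x)+\epsilon_y$. The next state is drawn from $P_y(x,\cdot)$. The horizon is infinite, and $\beta\in(0,1)$ is known.

**Assumption 1.** The shocks are integrable and i.i.d. over time, and independent of current and past states. They affect the next state only through the action. The distribution function $F$ of $\eta=\epsilon_0-\epsilon_1$ is continuous and strictly increasing on $\mathbb R$.

**Assumption 2.** The state space $\mathcal X\subset\mathbb R^k$ is compact and convex, with nonempty interior. The payoffs are continuous, and $P_0,P_1$ map $C(\mathcal X)$ into itself.

Let $Q=F^{-1}$ and $S_F(v)=\mathbb E(v-\eta)^+$. Up to an additive constant, the expected value function is the unique solution in $C(\mathcal X)$ of
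$$
V=u_0+\beta P_0V+S_F(v),\qquad v=u_1-u_0+\beta(P_1-P_0)V. \tag{1}
$$
The probability of action 1 is $p=F(v)$, and we say that $(u_0,u_1,F)$ *generates* $p$. The researcher observes $(p,P_0,P_1)$.

**Assumption 3.** The function $p$ is not constant.

Assumptions 1–3 are maintained throughout. The range of $p$ is then an interval $I=[\underline p,\overline p]\subset(0,1)$ of length $L>0$. All statements about identification of $Q$ concern its restriction to $I$. The dimension of an identified set is that of its affine hull.

Define
$$
H=\frac{\beta}{1-\beta},\qquad \kappa=H\cdot\sup_{x,B}\,|P_1(x,B)-P_0(x,B)|\ \le H,
$$
where $B$ ranges over Borel sets. Write $\operatorname{osc}f=\max f-\min f$. Then
$$
|\beta(P_1-P_0)V|\le\kappa(1-\beta)\operatorname{osc}V. \tag{2}
$$

Assumption E of BSX is the condition $\beta^2\iint_{I^2}\Pi^2<1$, where
$$
\Pi(\tau,t)=\sum_{s\ge1}\beta^{s-1}\big[\mathbb P(p(X_s)\le\tau\mid p(X_0)=t,Y_0=1)-\mathbb P(p(X_s)\le\tau\mid p(X_0)=t,Y_0=0)\big].
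$$
Given $p(X_0)$, the action $Y_0$ is independent of $X_0$. Each bracket is therefore at most $\kappa/H$ in absolute value, and $|\beta\Pi|\le\kappa$. Hence Assumption E holds whenever $\kappa L<1$.

### 2.1. Characterization of observational equivalence

For $q\in C(I)$, let
$$
G_q(t)=\int_{\underline p}^tq(\tau)\,d\tau,\qquad a_q(t)=tq(t)-G_q(t).
$$
Given $(p,P_0,P_1)$, call $(u_0,u_1,q)$ a *solution* if some $V\in C(\mathcal X)$ satisfies
$$
V=u_0+a_q(p)+\beta P_0V, \tag{3}
$$
$$
q(p)=u_1-u_0+\beta(P_1-P_0)V. \tag{4}
$$
Here $q$ need not be monotone. Solutions form a vector space, and (3) determines $V$ linearly.

**Lemma 1.** *The triple $(u_0,u_1,F)$ generates $p$ if and only if $(u_0,u_1,Q|_I)$ is a solution. Every continuous, strictly increasing function on $I$ equals $Q|_I$ for some $F$ satisfying Assumption 1.*

This restates BSX's key restriction, their Lemma 2. Combining (3) and (4) gives the symmetric form
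$$
V=u_y+\beta P_yV-G_q(p)-(y-p)\,q(p),\qquad y=0,1. \tag{5}
$$

**Lemma 2.** *For every $q\in C(I)$, we have $\underline p\operatorname{osc}q\le\operatorname{osc}a_q\le\overline p\operatorname{osc}q$.*

### 2.2. Construction of transition laws

All our examples come from the next lemma, which makes several prescribed triples solutions under the same transitions. Call $(P_0,P_1)$ *regular* if both kernels have strictly positive $C^\infty$ densities $f_y(x'\mid x)$ on $\mathcal X\times\mathcal X$. From now on, $\kappa_0$ denotes any number in $(0,H]$.

**Lemma 3.** *Let $p:\mathcal X\to(0,1)$ be smooth and nonconstant, with range $I$. Let $\mathbf u_0,\mathbf u_1:\mathcal X\to\mathbb R^n$ and $\mathbf q:I\to\mathbb R^n$ be smooth. Put*
$$
\mathbf r=\mathbf q(p)-\mathbf u_1+\mathbf u_0,\qquad \mathbf A=\mathbf u_0+a_{\mathbf q}(p),\qquad Z=\{x:\mathbf r(x)=0\},\qquad K=\operatorname{conv}\mathbf A(Z).
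$$
*Suppose that $K$ has nonempty interior and that*
$$
\mathbf r(\mathcal X)\subset h\,(K-K)\quad\text{for some }h\in(0,\kappa_0). \tag{6}
$$
*Then there are regular transitions, with $\kappa<\kappa_0$ and $P_1(x,\cdot)=P_0(x,\cdot)$ for $x\in Z$, under which $(\omega^\intercal\mathbf u_0,\omega^\intercal\mathbf u_1,\omega^\intercal\mathbf q)$ is a solution for every $\omega\in\mathbb R^n$.*

The vector $\mathbf r(x)$ lists the differences in continuation values that the $n$ triples require at $x$. States in $Z$ require none, so they can be made nearly absorbing, with values close to $\mathbf A/(1-\beta)$. At other states, the action shifts a lottery over these nearly absorbing states. Condition (6) says that one shift can supply all $n$ differences at once.

## 3. Identification

We first take the payoffs as known and then let the coefficients be unknown. Let $\Lambda$ denote the logistic distribution function.

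### 3.1. Intermediate step: known payoffs

Let $J=\max\{1,\lceil\kappa L\rceil\}$. Divide $I$ into $J$ cells of equal length, with midpoints $t_1<\dots<t_J$.

**Theorem 1.** *Suppose Assumptions 1–3 hold. Let $F$ and $\tilde F$ generate $p$ with the same payoffs, and suppose that*
$$
\int_{t_j}^{t_{j+1}}Q=\int_{t_j}^{t_{j+1}}\tilde Q,\qquad j=1,\dots,J-1.
$$
*Then $Q=\tilde Q$ on $I$. In particular, when payoffs are known, the identified set for $Q$ has dimension at most $J-1$.*

The case $\kappa L<1$ is essentially Lemma 4 of BSX. Beyond it, the Hilbert–Schmidt estimate from $|\beta\Pi|\le\kappa$ bounds the dimension only by $(\kappa L)^2$. Theorem 1 gives a linear bound, and the next result shows that this bound is exact.

**Theorem 2.** *Fix $\beta$, an interval $I=[\underline p,\overline p]\subset(0,1)$, and an integer $N$ with $1\le N<\kappa_0L$. Let*
$$
\mathcal X=[\log(1-\overline p),\log(1-\underline p)]\times[\log\underline p,\log\overline p],\qquad u_y(x_0,x_1)=x_y,\qquad F=\Lambda.
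$$
*There are regular transitions with $\kappa<\kappa_0$ under which $p(x)=\Lambda(x_1-x_0)$, with range $I$, and the identified set for $Q$ given these payoffs has dimension at least $N$.*

Among models with range $I$ and $\kappa\le\kappa_0$, the largest dimension is therefore $\lceil\kappa_0L\rceil-1$. Since $L$ can be any number in $(0,1)$, dimension $N\ge1$ occurs in some model if and only if $N<H$, that is, $\beta>N/(N+1)$. In particular, identification of $Q$ given the payoffs is automatic exactly when $\beta\le1/2$.

The ambiguity matters for counterfactuals. The marginal response of $p(x)$ to an unexpected one-period subsidy is $1/Q'(p(x))$. The proof shows that, at some states, the identified set for this response is unbounded.

Special transition structures can exclude the failure at every $\beta$. Suppose that $P_0(x,\cdot)$ does not depend on $x$, as in a renewal model. For a solution $(0,0,q)$, equations (3) and (4) and Lemma 2 give $\operatorname{osc}V\le\overline p\operatorname{osc}q\le\overline p\beta\operatorname{osc}V$. Thus $V$ is constant and $q=0$.

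### 3.2. Semiparametric identification

**Assumption 4.** The payoffs are $u_0=0$ and $u_1(x)=x^\intercal\theta$, with $\theta\in\mathbb R^k$ unknown.

Intercepts are absorbed into $F$. This is the payoff specification of BSX's Monte Carlo design. Under it, Assumption 3 is equivalent to $\theta\neq0$: a constant $p$ makes $V$ constant by (3), and then (4) forces $\theta=0$. The converse follows from (1).

By Lemma 1, the identified set for $(\theta,Q)$ is a convex cone. Identification up to scale means that this cone has dimension one.

**Theorem 3.** *Suppose Assumptions 1–4 hold. If the identified set contains $n\ge2$ linearly independent pairs $(\theta,Q|_I)$, then*
$$
\kappa\,\overline p>1-2^{1-n}.
$$
*In particular, $(\theta,Q|_I)$ is identified up to scale if $\kappa\overline p\le1/2$, and hence whenever $\beta\le1/3$. If $\beta<1/2$, then $n-1<\log_2\frac{1-\beta}{1-2\beta}$.*

For $\kappa\overline p\le1/2$, no condition on generated regressors is needed. The constant $1/2$ cannot be increased.

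**Theorem 4.** *Let $\kappa_0>1/2$, which is possible exactly when $\beta>1/3$. There is a model satisfying Assumptions 1–4 on a rectangle in $\mathbb R^2$, with logistic $F$, regular transitions, $\kappa<\kappa_0$ and $p(x)=F(x^\intercal\theta)$, in which $\theta$ is not identified up to scale.*

Near the threshold, this example uses choice probabilities close to 0 and 1. Past a second threshold, failure is possible on any state space and in all directions at once.

**Theorem 5.** *Let $k\ge2$, let $\mathcal X$ be as in Assumption 2, and impose Assumption 4 with $\theta\neq0$. Let $F$ satisfy Assumption 1 and have a smooth positive density. Put $p(x)=F(x^\intercal\theta)$, and suppose that $\kappa_0\underline p>1$.*

*(i) There are regular transitions with $\kappa<\kappa_0$ under which $(\theta,F)$ generates $p$ and the identified set for the coefficients contains an open cone $\Omega\ni\theta$.*

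*(ii) Suppose also that $\theta\in(0,\infty)^k$. The transitions can be chosen so that $\Omega\supset(0,\infty)^k$ if $\mathcal X=\{1\ge x_1\ge\dots\ge x_k\ge0\}$, or if $\mathcal X=[0,1]^k$ and $\kappa_0\underline p>k$.*

For any $\beta>1/2$, a shifted logistic $F$ makes $H\underline p>1$. This gives the last row of the table in the Introduction. The ratio $\underline p/\overline p$ can also be made arbitrarily close to one. Theorems 3 and 5 therefore show that $\kappa\overline p=1$ is the threshold for dimension bounds that do not depend on $k$.

For a concrete case, take $\beta=0.9$ and $p(x)=\Lambda(x_1+x_2)$ on the unit square. Then $H\underline p=4.5>2$. Under suitable smooth transitions, every ratio $\theta_1/\theta_2\in(0,\infty)$ fits the data exactly.

These examples are consistent with BSX's Theorem 2, and they show that its Assumption F cannot be replaced by the corresponding condition on $X$. We can arrange $\kappa L<1$ by taking $\kappa_0\le1$ in Theorem 4, or a short interval $I$ in Theorem 5. Their Assumptions A–E then hold, and $X$ has a positive stationary density on a convex set. However, their generated regressor is $m(x)=\mathbf q(p(x))$, with $\mathbf q$ as in Lemma 3, up to a change of basis. It is confined to a curve.

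## 4. Semiparametric Estimation

One might set the examples aside by assuming that the true model is identified. This does not give uniform consistency.

Fix the model $(p,f_0,f_1)$ and the cone $\Omega$ constructed for Theorem 5. Fix also an integer $s\ge0$ and a number $\tau>0$. Let $\mathcal M$ consist of the models that satisfy Assumptions 1–4 and the following conditions:

- The choice probability is $p$, and the transition density under action 0 is $f_0$.
- The transitions are regular with $\kappa<\kappa_0$, and the density under action 1 is within $\tau$ of $f_1$ in the $C^s$ norm.
- The coefficient vector, denoted $\omega$, is identified up to scale.

The sample is $\{(X_t,Y_t):t=1,\dots,T\}$, with a fixed initial distribution.

**Theorem 6.** *For every sample size $T$,*
$$
\inf_{\hat\theta}\ \sup_{\mathcal M}\ \mathbb E\Big\|\hat\theta-\frac{\omega}{\|\omega\|}\Big\|\ \ge\ \frac12\operatorname{diam}\{\omega\in\Omega:\|\omega\|=1\}>0.
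$$
*In the cases of Theorem 5(ii), the bound is at least $1/\sqrt2$.*

The estimator may use exact knowledge of $p$ and $f_0$. Pointwise root-$T$ results, such as the one BSX state, therefore cannot be made uniform on the basis of smoothness, positivity and point identification alone. When $\kappa_0L<1$, all of $\mathcal M$ satisfies Assumption E with a common margin, so adding that assumption does not help.

## 5. Conclusions

With linear payoffs for one action and a compact convex state space, the static identification theorem survives every weakly continuous transition law exactly when $\beta\le1/3$. Above $1/2$, the data may say nothing about the relative sizes of positive coefficients. With known payoffs, the worst-case identified set for the shock quantiles gains one dimension as $\beta$ passes each of $1/2,\,2/3,\,3/4,\dots$.

We have not shown that Theorem 3 is sharp for $n\ge3$. The exact worst-case dimension under Assumption 4 for $1/3<\beta\le1/2$ remains open.

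## Appendix A. Proofs

### A.1. Proof of Lemma 1

Let $c=\int_0^{\underline p}Q$. For $t\in I$,
$$
S_F(Q(t))=tQ(t)-\int_0^tQ=a_Q(t)-c. \tag{7}
$$
Constants are annihilated by $P_1-P_0$. Hence $V$ satisfies (3) and (4) with $q=Q|_I$ if and only if $V-c/(1-\beta)$ satisfies (1) with $v=Q(p)$. The first claim follows because (1) has a unique solution.

For the second claim, extend the function to $(0,1)$ by attaching vertical translates of $\Lambda^{-1}$ on both sides of $I$. The extension is continuous, strictly increasing, integrable and onto $\mathbb R$. ∎

### A.2. Proof of Lemma 2

For $s<t$ in $I$,
$$
a_q(t)-a_q(s)=s\,[q(t)-q(s)]+\int_s^t[q(t)-q(\tau)]\,d\tau .
$$
The absolute value is at most $t\operatorname{osc}q$, which gives the upper bound. For the lower bound, let $s$ and $t$ be a maximizer and a minimizer of $q$, in whichever order they occur. The two terms then have the same sign, and the first has absolute value $s\operatorname{osc}q$. ∎

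### A.3. Proof of Lemma 3

*Step 1: the required shifts.* Fix $h_1\in(h,\kappa_0)$. Since $K-K$ is a compact convex neighborhood of zero, we can choose distinct $\xi_1,\dots,\xi_m\in Z$ such that the convex hull $K_1$ of the points $A_i=\mathbf A(\xi_i)$ satisfies
$$
h(K-K)\subset h_1(K_1-K_1).
$$
Let $D=\{d\in\mathbb R^m:\sum_i d_i=0\}$, with norm $\|d\|=\frac12\sum_i|d_i|=\sum_id_i^-$. The linear map $\mathsf A:D\to\mathbb R^n$ given by $\mathsf Ad=H\sum_id_iA_i$ is onto.

Write each vertex of the polytope $K_1-K_1$ as some $A_i-A_j$, and assign it the value $(e_i-e_j)/H$. Triangulate the boundary of the polytope using only its vertices, and extend the assignment linearly on the cone over each simplex. This gives a continuous map $\sigma:\mathbb R^n\to D$ with
$$
\sigma(0)=0,\qquad \mathsf A\sigma(z)=z,\qquad \|\sigma\|\le h_1/H\ \text{ on }h_1(K_1-K_1).
$$
Put $d(x)=\sigma(\mathbf r(x))$ and $\rho(x)=\|d(x)\|$. By (6), $\rho\le h_1/H<1$.

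*Step 2: the kernel $P_0$.* Choose $c>0$ with $(1+mc)h_1/H\le1$. Choose a continuous probability vector $\lambda(x)\in\mathbb R^m$ with $\lambda(\xi_i)=e_i$. Then
$$
\bar w_i=d_i^-+c\rho+\big(1-(1+mc)\rho\big)\lambda_i
$$
defines a continuous probability vector with $\bar w(\xi_i)=e_i$.

For small $\varepsilon>0$, approximate $(1-\varepsilon)\bar w_i+\varepsilon/m$ by polynomials summing to one. This gives a smooth probability vector $w$ with $w_i>(1-\varepsilon)\bar w_i$ for all $i$. In particular, $w\to\bar w$ uniformly as $\varepsilon\to0$.

Let $\mu_i$ be the density on $\mathcal X$ proportional to $\exp(-\|x-\xi_i\|^2/\varepsilon)$. It converges weakly to the point mass at $\xi_i$. Define
$$
f_0(x'\mid x)=\sum_iw_i(x)\mu_i(x'),\qquad \mathbf V=(\mathrm{Id}-\beta P_0)^{-1}\mathbf A,\qquad B_i=(1-\beta)\int\mathbf V\mu_i .
$$
Then $\mathbf V$ is smooth and satisfies (3) in every coordinate. Integrating (3) against $\mu_i$ gives
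$$
B_i=(1-\beta)\int\mathbf A\mu_i+\beta\sum_j\Big(\int w_j\mu_i\Big)B_j .
$$
As $\varepsilon\to0$, the matrix $(\int w_j\mu_i)$ tends to the identity and $\int\mathbf A\mu_i\to A_i$. Therefore $B_i\to A_i$.

*Step 3: the kernel $P_1$.* Define $\mathsf B:D\to\mathbb R^n$ by $\mathsf Bd=H\sum_id_iB_i$. Since $\mathsf B\to\mathsf A$, it has, for small $\varepsilon$, a right inverse $\mathsf B^+$ whose norm stays bounded. Let
$$
\sigma_1=\sigma+\mathsf B^+(\mathsf A-\mathsf B)\sigma .
$$
Then $\mathsf B\sigma_1(z)=z$. Moreover $\|\sigma_1(\mathbf r)-d\|\le\varepsilon'\rho$ on $\mathcal X$, where $\varepsilon'\to0$ as $\varepsilon\to0$. Each coordinate of an element of $D$ is bounded by its norm. So for small $\varepsilon$,
$$
w_i+\sigma_1(\mathbf r)_i>(1-\varepsilon)(d_i^-+c\rho)-d_i^--\varepsilon'\rho\ \ge\ \big[(1-\varepsilon)c-\varepsilon-\varepsilon'\big]\rho\ \ge0,
$$
and $\|\sigma_1(\mathbf r)\|<\kappa_0/H$. Fix such an $\varepsilon$.

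The map $z\mapsto\sigma_1(z)-\mathsf B^+z$ is continuous, takes values in $\ker\mathsf B$, and vanishes at zero. Approximate it uniformly on $\mathbf r(\mathcal X)$ by a polynomial map with the last two properties. Adding back $\mathsf B^+z$ gives a smooth $\sigma_2$ with $\sigma_2(0)=0$ and $\mathsf B\sigma_2(z)=z$. By compactness, a close enough approximation preserves $w_i+\sigma_2(\mathbf r)_i>0$ and $\|\sigma_2(\mathbf r)\|<\kappa_0/H$. Define
$$
f_1(x'\mid x)=\sum_i\big[w_i(x)+\sigma_2(\mathbf r(x))_i\big]\mu_i(x').
$$
The transitions are regular, agree on $Z$, and have $\kappa<\kappa_0$. Finally,
$$
\beta(P_1-P_0)\mathbf V=\mathsf B\sigma_2(\mathbf r)=\mathbf r,
$$
which is (4) in every coordinate. ∎

### A.4. Proof of Theorem 1

Let $q=Q-\tilde Q$ on $I$, so that $(0,0,q)$ is a solution. If $\kappa=0$, then (4) gives $q=0$. Suppose that $\kappa>0$ and $q\neq0$.

By hypothesis, $G_q$ takes a common value $c$ at all the midpoints. Put $G=G_q-c$ and add $c/(1-\beta)$ to $V$. Then (5) becomes
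$$
V=\beta P_yV-G(p)-(y-p)q(p),\qquad y=0,1.
$$
Let $e=\min\{\underline p,1-\overline p\}>0$. At each state, one of the two numbers $(y-p)q(p)$ is at least $e|q(p)|$, and the other is at most $-e|q(p)|$. Using the first to bound $V$ above and the second to bound it below, we obtain
$$
(1-\beta)\|V\|_\infty\le\max_{t\in I}\big\{|G(t)|-e|q(t)|\big\}.
$$

Every $t\in I$ is within $L/(2J)$ of a zero of $G$, so $|G(t)|\le\|q\|_\infty L/(2J)$. If $q(t)=0$, this inequality is strict by continuity of $q$. The maximum above is therefore strictly less than $\|q\|_\infty L/(2J)$. By (4) and (2),
$$
\|q\|_\infty\le2\kappa(1-\beta)\|V\|_\infty<\frac{\kappa L}{J}\|q\|_\infty\le\|q\|_\infty,
$$
which is a contradiction.

The argument applies to every solution $(0,0,q)$. The $J-1$ integrals thus define an injective linear map on the space of such solutions, which gives the dimension bound. ∎

### A.5. Proof of Theorem 2

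The function $p(x)=\Lambda(x_1-x_0)$ has range $I$ on the stated rectangle. Choose $h\in(N/L,\kappa_0)$, and let $s_i=\underline p+iL/N$ for $i=0,\dots,N$. For $j=1,\dots,N$, choose a smooth $q_j$, compactly supported in $(s_{j-1},s_j)$, with $0\le q_j\le h$ and $\int q_j=1$.

We apply Lemma 3 with coordinates $0,\dots,N$. Coordinate 0 is the triple $(x_0,x_1,\Lambda^{-1})$, and coordinate $j\ge1$ is $(0,0,q_j)$. Then
$$
\mathbf r=(0,q_1(p),\dots,q_N(p)).
$$
By (7), coordinate 0 of $\mathbf A$ equals $\log(e^{x_0}+e^{x_1})$ plus a constant.

The state $\xi_i=(\log(1-s_i),\log s_i)$ has $p(\xi_i)=s_i$, so it lies in $Z$. Coordinate 0 of $\mathbf A(\xi_i)$ does not depend on $i$, and coordinate $j$ equals $-\mathbb 1\{j\le i\}$. Hence
$$
e_j=\mathbf A(\xi_{j-1})-\mathbf A(\xi_j)\in K-K,\qquad j=1,\dots,N.
$$
At most one $q_j(p)$ is nonzero at any state, so (6) holds.

Now take a state close to $\xi_0$ with $e^{x_0}+e^{x_1}\ne1$. It lies in $Z$, and its image under $\mathbf A$ differs from $\mathbf A(\xi_0)$ in coordinate 0 only. Thus $K$ has nonempty interior.

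Lemma 3 gives transitions under which $(x_0,x_1,\Lambda^{-1}+\sum_jc_jq_j)$ is a solution for every $c\in\mathbb R^N$. For $c$ near zero, the third entry has a positive derivative. By Lemma 1, this $N$-dimensional family lies in the identified set.

Finally, $q_1'$ takes negative values. Increase $c_1$ towards the first value at which $(\Lambda^{-1})'+c_1q_1'$ vanishes at some point. At that point $1/Q'$ tends to infinity, as claimed after the theorem. ∎

### A.6. Proof of Theorem 3

We may assume that $\kappa\overline p<1$. We use the following result.

**Zigzag theorem** (Voigt, 1979; Chalendar et al., 2009, Theorem 1). *Every $l$-dimensional subspace of $\mathbb R^m$ contains a vector $b$ with $\max_j|b_j|=1$ and $b_{j_i}=(-1)^i$ for some indices $j_1<\dots<j_l$.*

*Step 1: an alternating value function.* The given pairs span an $n$-dimensional space of solutions $(0,x^\intercal\theta,q)$. Suppose that one of these has constant $V$. Then $a_q$ is constant by (3), and $q$ is constant by Lemma 2. By (4), $x^\intercal\theta$ equals that constant on $\mathcal X$, so $\theta=0$ and $q=0$. The functions $V$ and the constants therefore span a space $\mathcal E\subset C(\mathcal X)$ of dimension $n+1$.

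The unit sphere of $\mathcal E$ is equicontinuous. For each $\nu\ge2$ there is thus a finite set $\mathcal X_\nu\subset\mathcal X$ with
$$
\max_{\mathcal X_\nu}|f|\ge(1-1/\nu)\|f\|_\infty\quad\text{for all }f\in\mathcal E.
$$
List its points in nondecreasing order of $p$, and apply the zigzag theorem to the restriction of $\mathcal E$. We obtain $f_\nu\in\mathcal E$, of norm at most $(1-1/\nu)^{-1}$, that takes the values $\pm1$ alternately at $n+1$ points ordered by $p$. Pass to a subsequence along which $f_\nu$ and these points converge.

This yields a solution with nonconstant $V$, and states $\xi_0,\dots,\xi_n$ at which $V$ alternately attains its maximum and minimum. The probabilities $t_i=p(\xi_i)$ satisfy $t_0\le\dots\le t_n$. Rescale the solution so that $(1-\beta)\operatorname{osc}V=1$. Write $z(x)=x^\intercal\theta$ and $z_i=z(\xi_i)$.

*Step 2: two inequalities.* By (4) and (2), $|q(p)-z|\le\kappa$ on $\mathcal X$. For $i<j$, the function $p$ takes every value in $[t_i,t_j]$ on the segment from $\xi_i$ to $\xi_j$, and $z$ is linear there. Hence
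$$
\min\{z_i,z_j\}-\kappa\le q(t)\le\max\{z_i,z_j\}+\kappa,\qquad t\in[t_i,t_j]. \tag{8}
$$

If $\xi_j$ maximizes $V$, averaging the two equations (5) with weights $1-t_j$ and $t_j$ gives
$$
(1-\beta)\max V\le t_jz_j-G_q(t_j).
$$
If $\xi_i$ minimizes $V$, then (3) gives
$$
(1-\beta)\min V\ge t_iq(t_i)-G_q(t_i).
$$
Subtracting,
$$
1\le t_jz_j-t_iq(t_i)-\int_{t_i}^{t_j}q. \tag{9}
$$

*Step 3: a recursion.* Fix $i$ with $1\le i\le n-1$. After changing the sign of the solution if necessary, $\xi_i$ is a minimizer and $\xi_{i-1},\xi_{i+1}$ are maximizers.

Suppose that $z_{i+1}\le z_{i-1}$. By (8), $q\ge z_{i+1}-\kappa$ on $[t_{i-1},t_{i+1}]$. Then (9) with $j=i+1$ gives $1\le\kappa t_{i+1}$, contradicting $\kappa\overline p<1$.

Hence $z_{i-1}<z_{i+1}$, and (8) gives $q(t_i)\ge z_{i-1}-\kappa$. We also have $q(t_i)\ge z_i-\kappa$. Applying (8) on $[t_{i-1},t_i]$ now shows that $q\le q(t_i)+2\kappa$ on that interval. By (9) with $j=i-1$,
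$$
1\le t_{i-1}\big[z_{i-1}-q(t_i)\big]+\int_{t_{i-1}}^{t_i}\big[q(\tau)-q(t_i)\big]d\tau\le\kappa t_{i-1}+2\kappa(t_i-t_{i-1}).
$$
Thus $\kappa>0$, and
$$
1-\kappa t_i\le\tfrac12(1-\kappa t_{i-1}).
$$
This inequality does not involve the sign of the solution, so it holds for all $i=1,\dots,n-1$. Since $t_0>0$,
$$
1-\kappa\overline p\le1-\kappa t_{n-1}\le2^{1-n}(1-\kappa t_0)<2^{1-n}.
$$

If $\kappa\overline p\le1/2$, any two pairs in the identified set are therefore proportional. The factor is positive because both quantile functions increase. The remaining claims follow from $\kappa\overline p\le H$ and $1-H=(1-2\beta)/(1-\beta)$. ∎

### A.7. Proof of Theorem 4

Choose $\varepsilon\in(0,1/4)$ so small that
$$
h=\frac{1+\varepsilon}{2-8\varepsilon}<\kappa_0.
$$
Let $R=\Lambda^{-1}(1-\varepsilon)$ and $b=2R/\varepsilon$. For a large number $M$ chosen below, put
$$
\mathcal X=[0,M]\times[1,2],\qquad\theta=(1,b)^\intercal,\qquad F(\cdot)=\Lambda(\cdot-b-R).
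$$
Then $p(x)=F(x^\intercal\theta)=\Lambda(\ell(x))$, where $\ell(x)=x_1+b(x_2-1)-R$. We have $\underline p=\varepsilon$, and $p\ge1-\varepsilon$ whenever $x_2\ge1+\varepsilon$.

Choose a smooth $q:[0,1]\to[0,2]$ with
$$
q(\varepsilon)=1,\qquad q=0\text{ on }[2\varepsilon,1-2\varepsilon],\qquad q=2\text{ on }[1-\varepsilon,1].
$$
We apply Lemma 3 to the two triples $(0,x^\intercal\theta,Q)$ and $(0,x_2,q)$. Here $\mathbf r=(0,q(p)-x_2)$. If $x_2\ge1+\varepsilon$, then $q(p)-x_2\in[0,1]$. Otherwise $q(p)-x_2\in[-1-\varepsilon,1]$. So $|q(p)-x_2|\le1+\varepsilon$ everywhere.

The states $\xi_1=(0,1)$, $\xi_2=(0,2)$ and $\xi_3=(M,2)$ lie in $Z$. By (7), the first coordinate of $\mathbf A$ is $\log(1+e^{\ell})$ plus a constant. The second coordinate equals $\varepsilon$ at $\xi_1$. At both $\xi_2$ and $\xi_3$ it equals
$$
2(1-\varepsilon)-\int_\varepsilon^{1-\varepsilon}q\ \ge\ 2-6\varepsilon .
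$$
Consequently
$$
\mathbf A(\xi_2)-\mathbf A(\xi_1)=(\alpha,g),\qquad\mathbf A(\xi_3)-\mathbf A(\xi_1)=(\alpha_M,g).
$$
Here $g\ge2-7\varepsilon$ and $0<\alpha<\alpha_M$. The numbers $\alpha$ and $g$ do not depend on $M$, while $\alpha_M\to\infty$ as $M\to\infty$.

The three points are affinely independent, so $K$ has nonempty interior. Subtract from $\mathbf A(\xi_2)$ the point of the segment $[\mathbf A(\xi_1),\mathbf A(\xi_3)]$ with the same first coordinate. This shows that
$$
\pm\big(0,\ g(1-\alpha/\alpha_M)\big)\in K-K.
$$
For large $M$, we have $g(1-\alpha/\alpha_M)\ge2-8\varepsilon$, and (6) holds.

By Lemma 3, the coefficients $(1,b+c)$ and the function $Q+cq$ give a solution for every $c$. For small $|c|$, this function is strictly increasing. By Lemma 1, these nonproportional coefficient vectors all lie in the identified set. ∎

### A.8. Proof of Theorem 5

*Step 1: a curve.* Let $c=k$ in the case of the cube in (ii), and $c=1$ otherwise. Choose $c_1\in(c,\kappa_0\underline p)$. We construct a smooth curve $\gamma:I\to\mathcal X$ such that, with $C=\operatorname{conv}\gamma(I)$,
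$$
\theta^\intercal\gamma(t)=Q(t),\qquad\mathcal X-\mathcal X\subset c_1(C-C). \tag{10}
$$

For (i), take a minimizer and a maximizer of $x^\intercal\theta$ on $\mathcal X$. Add finitely many interior points with distinct values of $x^\intercal\theta$, so that the convex hull is as close to $\mathcal X$ as desired.

For (ii), take the points $0,\ e_1,\ e_1+e_2,\ \dots,\ e_1+\dots+e_k$. Their convex hull $C_0$ is the simplex in the statement. Any $z\in[-1,1]^k$ is a linear combination of these points with coefficients $z_i-z_{i+1}$, $i=0,\dots,k$, where $z_0=z_{k+1}=0$. The coefficients sum to zero, and their absolute values sum to at most $2k$. Hence $[-1,1]^k\subset k(C_0-C_0)$.

In either case, join the points in increasing order of $v=x^\intercal\theta$, and parametrize the resulting path by $v$. Extend it linearly past its ends, and convolve it with a smooth symmetric probability density of small support. Near its ends the path is unchanged. Elsewhere it is an average of points of $\mathcal X$, so it stays in $\mathcal X$. Its inner product with $\theta$ is still $v$.

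As the support of the density shrinks, the convex hull of the smoothed path converges to that of the chosen points. Since $c_1>c$, substituting $v=Q(t)$ gives a curve satisfying (10).

*Step 2: the transitions.* Apply Lemma 3 with $\mathbf u_0=0$, $\mathbf u_1(x)=x$ and $\mathbf q=\gamma$. Then
$$
\mathbf r(x)=\gamma(p(x))-x\in\mathcal X-\mathcal X.
$$
Because $p(\gamma(t))=t$, we have $Z=\gamma(I)$ and $K=\operatorname{conv}a_\gamma(I)$.

In a direction $\omega$, the support function of $K-K$ is $\operatorname{osc}a_{\omega^\intercal\gamma}$, and that of $C-C$ is $\operatorname{osc}(\omega^\intercal\gamma)$. Lemma 2 therefore gives
$$
K-K\supset\underline p\,(C-C).
$$
By (10), $K$ has nonempty interior, and (6) holds with $h=c_1/\underline p<\kappa_0$. Under the resulting transitions, $(0,x^\intercal\omega,\omega^\intercal\gamma)$ is a solution for every $\omega\in\mathbb R^k$.

*Step 3: the cone.* Let
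$$
\Omega=\{\omega:\omega^\intercal\gamma'(t)>0\text{ for all }t\in I\}.
$$
This is an open cone, and it contains $\theta$ because $\theta^\intercal\gamma=Q$ and $Q'>0$. By Lemma 1, $(\theta,F)$ generates $p$, and $\Omega$ lies in the identified set.

In (ii), $\gamma'(t)$ is a positive multiple of a convex combination of the vectors $e_i/\theta_i$. Hence $\Omega\supset(0,\infty)^k$. ∎

### A.9. Proof of Theorem 6

Keep $\gamma$, $\mathbf r$ and $\mathbf V$ from the preceding construction.

*Step 1: a perturbation.* The values of $\mathbf r$ lie in $\theta^\perp$. They span it, because $\mathbf r(x)-\mathbf r(\tilde x)=\tilde x-x$ whenever $x^\intercal\theta=\tilde x^\intercal\theta$.

No nontrivial linear combination of the coordinates of $\mathbf V$ is constant. Otherwise the same combination of $\mathbf A$ would be constant by (3), although $K$ has nonempty interior. Let $\bar{\mathbf V}$ be the Lebesgue average of $\mathbf V$ over $\mathcal X$. The matrix $\Sigma=\int(\mathbf V-\bar{\mathbf V})(\mathbf V-\bar{\mathbf V})^\intercal$ is then invertible. The smooth function $\mathbf g=\beta^{-1}\Sigma^{-1}(\mathbf V-\bar{\mathbf V})$ satisfies
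$$
\int\mathbf g=0,\qquad\beta\int\mathbf V\mathbf g^\intercal=\mathrm{Id}.
$$

Fix $\omega\in\Omega$ and a matrix $E$ that maps $\theta^\perp$ onto $\omega^\perp$. Define
$$
f_1^\varepsilon(x'\mid x)=f_1(x'\mid x)+\varepsilon\,\mathbf g(x')^\intercal E\,\mathbf r(x).
$$
For small $\varepsilon>0$, this is a smooth positive transition density. It is within $\tau$ of $f_1$ in $C^s$, and $\kappa<\kappa_0$ still holds. It agrees with $f_0$ for $x\in Z$, and
$$
\beta(P_1^\varepsilon-P_0)\mathbf V=\mathbf r+\varepsilon E\mathbf r. \tag{11}
$$

*Step 2: the perturbed model is identified.* Let $(0,x^\intercal\vartheta,q)$ be a solution for $(p,P_0,P_1^\varepsilon)$. Evaluating (4) at $x=\gamma(t)\in Z$ gives $q=\vartheta^\intercal\gamma$. Then $V=\vartheta^\intercal\mathbf V$ by (3). By (11), equation (4) reduces to $\vartheta^\intercal E\mathbf r\equiv0$, which holds exactly when $\vartheta$ is a multiple of $\omega$.

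Conversely, (11) shows that $(0,x^\intercal\omega,\omega^\intercal\gamma)$ is a solution, and $\omega^\intercal\gamma$ is strictly increasing. By Lemma 1, we have a model in $\mathcal M$ with coefficient vector $\omega$.

*Step 3: a two-point bound.* Carry out this construction for two unit vectors $\omega_1,\omega_2\in\Omega$. The two models have the same $p$, $f_0$ and initial distribution. Their densities under action 1 differ uniformly by $O(\varepsilon)$. The total variation distance $\Delta$ between the laws of the sample is therefore $O(T\varepsilon)$.

For any estimator, integrating the triangle inequality against the minimum of the two laws gives
$$
\mathbb E_1\|\hat\theta-\omega_1\|+\mathbb E_2\|\hat\theta-\omega_2\|\ge(1-\Delta)\|\omega_1-\omega_2\|.
$$
Let $\varepsilon\to0$ with $T$ fixed, and take the supremum over $\omega_1,\omega_2$. This proves the bound. The last claim follows because the unit vectors in $(0,\infty)^k$ form a set of diameter $\sqrt2$. ∎
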